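# Upload-Efficient Distributed Learning via Lazily Aggregated Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many uploads $M$ workers need to train a $p$-dimensional linear predictor to high accuracy, when each worker decides whether to speak and messages may be long. We develop **L**azily **A**ggregated **C**urvature (**LAC**). Workers occasionally upload a quantized low-rank Hessian, and otherwise report only the part of their gradient that it fails to predict. For arbitrary convex Lipschitz losses, a staged version of LAC uses $\tilde O(M+\sqrt{Mp})$ uploads and $\tilde O(Mp+p^2)$ bits, with no dependence on a condition number or on the sample size. For logistic regression with parameter norm at most $R$, LAC uses $\tilde O(M+(MR)^{2/3})$ uploads. We prove that the latter bound is optimal in high dimension, up to logarithms, among all protocols with polynomial-length messages.

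## 1 Introduction

Consider $M$ workers and a server that wish to solve

$$\min_{\theta\in\Theta} f(\theta):=\sum_{m=1}^M f_m(\theta)\quad\text{with}\quad f_m(\theta):=\sum_{i\in\mathcal I_m}\ell_i(x_i^\top\theta).\tag{1}$$

Here $\Theta\subset\mathbb R^p$ is a known compact convex set, and worker $m$ holds the features $x_i$ and convex losses $\ell_i$ for $i\in\mathcal I_m$. Examples include logistic and quantile regression, support vector machines and, through hinge penalties, linear programming.

We use the communication model of lazy aggregation [1, 2]. Time is slotted, and server broadcasts are free. In every slot, each worker either stays silent or sends one message, called an *upload*. All parties share a random seed, and local computation is not charged.

Sun, Chen, Giannakis and Yang [1] stress that an upload incurs latency regardless of its length, and ask whether uploads and bits can be saved together. Their method, LAQ, sends one quantized gradient per upload. A worker could instead pack many vectors into one message and then stay silent for longer. We study how much this freedom saves, and what it costs in bits.

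### 1.1 Prior art

**Lazy and sampled gradients.** LAG, LAQ and their successors [1–3] retain the rate of gradient descent. Accelerated sampling needs $\tilde O(M+\sqrt{M\kappa})$ uploads at condition number $\kappa$ [4]. Without strong convexity, these bounds become polynomial in $1/\varepsilon$.

**Condition-free methods.** Cutting-plane methods solve (1) with $\tilde O(Mp)$ uploads and $\tilde O(Mp^2)$ bits. The improvements in [5, 6] require losses that depend on few coordinates. For linear programs, asking for one violated constraint at a time takes $\tilde O(p)$ uploads. Interior-point methods take $\tilde O(M\sqrt p)$ uploads and $\tilde O(Mp^{3/2}+p^2)$ bits [6, 7]. For logistic regression, ball acceleration [8] aggregates $\tilde O(R^{2/3})$ Hessians, which costs $\tilde O(MR^{2/3})$ uploads.

**Lower bounds.** The bounds in [9, 10] for interactive methods restrict the local operations or the oracle. Round lower bounds for unrestricted protocols are known for two-dimensional linear programs [11].

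### 1.2 Our contributions

The table lists total uploads, up to logarithms. The earlier bounds are the best we know of that are not polynomial in $1/\varepsilon$ or the sample size.

| Problem | Earlier | This paper | Lower bound (this paper) |
|---|---|---|---|
| Logistic regression, radius $R$ | $MR^{2/3}$ | $M+(MR)^{2/3}$ | $(MR)^{2/3}$ if $p\gtrsim R^2\gtrsim M$ |
| Arbitrary convex $\ell_i$ | $Mp$ | $M+\sqrt{Mp}$ | $M+M^{2/3}p^{1/3}$ |
| Linear programs, $M\le p$ | $\min\{M\sqrt p,\,p\}$ | $\sqrt{Mp}$ | – |

For $M\ll p$, the whole network thus uploads far fewer than $p$ times. It does so while sending only $\tilde O(M+p)$ vectors in total.

We build on quasi-self-concordance [12], continuous exponential weights [13], anchored query points [4], and norm-proportional client sampling [14]. The prior comes from the Wills functional [15], whose use for prediction appears in [16]. Gains from small domains in a single-machine setting are studied in [17]. We also use a leave-one-out sampling argument [18], and a chain construction in the spirit of [9, 19].

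**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $t_-:=\max\{-t,0\}$, and $f^*:=\min_\Theta f$. The Bregman divergence is $D_m(a,b):=f_m(a)-f_m(b)-\langle\nabla f_m(b),a-b\rangle$, and $D:=\sum_mD_m$. The Gaussian width of $\Omega$ is $\mathbb E\sup_{\theta\in\Omega}\langle\xi,\theta\rangle$ with $\xi\sim\mathcal N(0,I)$.

## 2 LAC: Lazily aggregated curvature

This section treats smooth losses, which need not have the form (1). Section 3 reduces arbitrary losses in (1) to this case.

**Assumption 1.** Each $f_m$ is convex and $C^3$ on $\mathbb R^p$, with $\sum_m\sup\|\nabla f_m\|\le1$ and

$$|\nabla^3f_m(\theta)[a,a,v]|\le\|v\|\;a^\top\nabla^2f_m(\theta)\,a\qquad\forall\,\theta,a,v.$$

The average logistic loss with $\|x_i\|\le1$ satisfies this assumption.

**Assumption 2.** Every point of $\Theta$ is within distance $R$ of a known compact convex set $\Omega\ni0$ with Gaussian width at most $W$.

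Let $P:=2\,\mathrm{dist}(\cdot,\Theta)$ and $F:=f+P$, so that $F-f^*\ge\mathrm{dist}(\cdot,\Theta)$. For a target accuracy $\gamma\in(0,1]$, set

$$\sigma:=\max\{2,(W/M)^{1/2},(R^2/M)^{1/3}\},\qquad \rho:=3W+R+\sigma\sqrt{2p},\qquad \Lambda:=\log(M\rho/\gamma).$$

LAC runs in epochs $k=0,\dots,K-1$. Epoch $k$ lasts $\alpha_k:=(1+\frac1{2\sigma})^k/(\sigma\rho)$ units of a virtual clock. The number $K$ is the least integer such that

$$A_K:=\sum_{k<K}\alpha_k\ge\frac{3B_K}\gamma,\qquad\text{where}\quad B_K:=\frac W\sigma+\frac{R^2}{2\sigma^2}+MK+6.\tag{2}$$

Hence $K=O(\sigma\Lambda)$, $B_K=O(M\sigma\Lambda)$ and $A_K=O(B_K/\gamma)$.

### 2.1 Curvature-based quantization

Each epoch has an anchor $w=w_k$ and a threshold $T_k:=1/(\sigma\alpha_k)$. At its start, worker $m$ uploads $\nabla f_m(w)$. It also uploads $\sqrt\lambda\,v$ for each pair $(\lambda,v)$ with $\lambda>T_k$ in an orthonormal eigendecomposition of $\nabla^2f_m(w)$.

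All vectors are rounded to $O(\Lambda)$ bits per coordinate. The server thereby obtains $g_m$ and $H_m\succeq0$ within $\tau$ of the gradient and the truncated Hessian. Here $\tau$ is a small absolute constant times $1/(\sigma\rho A_K)$.

After a displacement $d$, the server predicts the gradient change $H_mv_m$, where $v_m$ attains

$$\chi_m(d):=\max_{\|v\|\le1}\ \langle H_md,v\rangle-\tfrac12v^\top H_mv.$$

The function $\chi_m$ is convex, with gradient $H_mv_m$. For a point $z$, put $d:=(z-w)/\sigma$ and $y:=w+d$. The *innovation* $e_m$ of worker $m$ is

$$2\nabla f_m(y)-\nabla f_m(w)-g_m-2H_mv_m,\tag{3}$$

rounded to within $\tau$. The factor two is an over-relaxation, which makes both $D_m(y,w)$ and $D_m(w,y)$ appear as gains in the analysis.

### 2.2 Innovation-based aggregation

The server keeps a log-concave weight $\omega$, initialized as

$$\omega(\theta)=\exp\big(-\mathrm{dist}(\theta,\Omega)^2/2\sigma^2\big)\,\mathbf 1\{\|\theta\|\le\rho\}.$$

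Let $\pi$ be its normalization, with mean $z_0$ and covariance $C$, and write $\|e\|_C:=(e^\top Ce)^{1/2}$. An iteration has three steps, in which $c_0$ is a small absolute constant.

**Prediction.** Define the convex model

$$Q(z):=\sum_m\big[\langle g_m,z\rangle+2\sigma\chi_m((z-w)/\sigma)\big]+P(z).$$

For $h>0$, let $z$ minimize $Q(z)+\|z-z_0\|_{C^{-1}}^2/2h$. Then $z=z_0-hCq$ for some $q\in\partial Q(z)$. The quantity $s:=h\|q\|_C$ is continuous in $h$ and tends to zero with $h$.

The server takes $h$ to be the time left in the epoch if this gives $s\le c_0$. Otherwise it takes a smaller $h$ with $s=c_0$. It broadcasts $y$, $C$ and $h$.

**Selection.** Worker $m$ sets $r_m:=\|e_m\|_C/c_0$ and $t_m:=E_m/r_m$, where the $E_m$ are fresh unit exponentials from the shared seed. Let $\eta:=\min\{h,t_1,\dots,t_M\}$. Worker $m$ *wins* if $t_m=\eta$.

To find the winner, the server announces $O(\Lambda)$ doubling deadlines that end at $h$. It stops at the first deadline that draws a reply, under the rule

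$$\text{worker $m$ uploads $e_m$ if and only if $t_m$ is at most the deadline.}\tag{4}$$

The server can compute $t_m$ for every worker that replies.

**Update.** The clock advances by $\eta$. With $\psi(t):=t-t_-/20$, the server performs

$$\textbf{LAC iteration}\qquad\omega(\theta)\leftarrow\omega(\theta)\exp\Big(\eta\langle q,z-\theta\rangle+\psi\big(\langle e_m,z-\theta\rangle/r_m\big)\Big),\tag{5}$$

where $m$ is the winner. The second term is omitted if nobody wins. Since $\psi$ is concave, $\omega$ stays log-concave.

### 2.3 LAC algorithm development

> **Algorithm 1 (LAC).** Initialize $\omega$ and any $w_0\in\Theta$. For $k=0,\dots,K-1$:
> 1. Every worker uploads $(g_m,H_m)$ at $w_k$.
> 2. Repeat prediction, selection and update until time $\alpha_k$ has elapsed.
> 3. Let $w_{k+1}$ be the point $y$ in use at a uniformly random instant of the epoch.
>
> Output $\bar\theta=w_k$ with probability $\alpha_{k-1}/A_K$, for $1\le k\le K$.

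The points $z$, $y$ and $w$ always have norm at most $2\rho$. Two lemmas explain the design. The first shows that the size of an innovation is *linear* in a Bregman divergence, with no smoothness constant.

**Lemma 1.** *Let $S_m:=D_m(y,w)+D_m(w,y)$. In epoch $k$, for every $u\in\Theta$,*

$$\|e_m\|\le6S_m+3T_k,\qquad\langle e_m,z-u\rangle_-\le14\sigma S_m+6D_m(u,w)+\sigma T_k.$$

The second shows that iterations are cheap and that each one removes weight.

**Lemma 2.** *Given the past, an iteration has at most three uploads in expectation, and worker $m$ wins with probability $r_m\mathbb E\eta$. The mass $\int\omega$ never increases. In every iteration except possibly the last of an epoch, it shrinks by at least a factor $e^{c}$, where $c>0$ is an absolute constant.*

**Comparison with LAQ.** In LAQ an innovation replaces a stale gradient. In LAC it acts as a soft cut on the set of candidate solutions. The number of triggered uploads is then bounded by the amount of weight that can be removed.

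## 3 Convergence and communication analysis

Fix $u\in\Theta$. Let $\nu$ be the law of $u+\sigma\xi$ conditioned on $\|\xi\|^2\le2p$, and take the Lyapunov function $\mathbb V:=\mathrm{KL}(\nu\,\|\,\pi)\ge0$.

**Lemma 3.** *Initially $\mathbb V\le W/\sigma+R^2/2\sigma^2+\log2$. Given the past, an iteration of epoch $k$ changes $\mathbb V$ to $\mathbb V^+$ with*

$$\mathbb E[\mathbb V^+-\mathbb V]\le-c\,\mathbb P(\text{the epoch continues})-\mathbb E[\eta]\,\mathcal G,$$

$$\mathcal G:=\sigma\big(F(y)-F(w)\big)+F(w)-f(u)+2D(u,y)-1.3D(u,w)-\sigma MT_k.$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $u\in\Theta$,*

$$\mathbb E\big[F(\bar\theta)-f^*+D(u,\bar\theta)\big]\le\gamma+3\big(f(u)-f^*\big).\tag{6}$$

*In particular, the projection of $\bar\theta$ onto $\Theta$ has expected error at most $\gamma$. Each upload has $O(p^2\Lambda)$ bits. The expected numbers of uploads and of iterations are*

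$$O\Big(\big(M+\sqrt{MW}+(MR)^{2/3}\big)\Lambda\Big).$$

Taking $\Omega=\{0\}$ gives the claimed bound for logistic regression.

For arbitrary losses, we smooth each sample in a metric that is learned in stages. The key point is that the Gaussian width of the search region stays $\tilde O(p)$ as the smoothing becomes finer.

**Assumption 3.** In (1), $\Theta$ lies in the unit ball, $\|x_i\|\le1$, and each $\ell_i:\mathbb R\to\mathbb R$ is convex and $G_i$-Lipschitz, with $\sum_iG_i\le1$.

Given $A\succeq I$ and a standard logistic variable $\zeta$, define

$$s_i:=\|x_i\|_{A^{-1}},\qquad\phi_i(t):=\mathbb E\,\ell_i(t+s_i\zeta),\qquad X_i:=\phi_i-\ell_i\ge0,\qquad\Phi_A(\theta):=\sum_i\phi_i(x_i^\top\theta).$$

Samples with $x_i=0$ are discarded. Given $\varepsilon\in(0,1/2]$, choose $\beta\le1/2$ with $1/\beta=O(\log(1/\varepsilon))$ and $2e^{1-1/\beta}\le\beta\varepsilon/32$. Let $\Gamma_j:=2(1-\beta/2)^j$, and let $J$ be the least integer with $\Gamma_{J-1}\le\varepsilon/2$. Set

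$$Z:=100J,\qquad n:=p(32Z/\beta)^2,\qquad b:=72Zn/\beta,\qquad W:=\sqrt p+Jb\sqrt{2\log(4Zn)}.$$

Thus $n$, $b$ and $W$ are all $\tilde O(p)$.

> **Algorithm 2 (staged LAC).** Start with $A=I$ and $\Theta_0=\Theta$. For $j=0,\dots,J-1$:
> 1. Run LAC on $\Phi_A$ over $\Theta_j$ in the norm $\|\cdot\|_A$, with the origin moved into $\Theta_j$. Use $\Omega=\Theta_j$, $R=0$ and $\gamma=\beta\Gamma_j/(16Z)$. Call the output $\bar\theta$, and its projection onto $\Theta_j$ in this norm $\tilde\theta$.
> 2. Draw independent $N_i\sim\mathrm{Poisson}\big(nX_i(x_i^\top\bar\theta)/\Gamma_j\big)$. Each worker uploads its pairs $(x_i,N_i)$ with $N_i>0$ in one message.
> 3. Set $\Theta_{j+1}:=\{\theta\in\Theta_j:\sum_iN_i|x_i^\top(\theta-\bar\theta)|/s_i\le b\}$ and $A\leftarrow A+\sum_iN_ix_ix_i^\top/s_i^2$.
>
> Output the last $\tilde\theta$.

**Theorem 2.** *Under Assumption 3, with probability at least $0.9$, Algorithm 2 returns a point of $\Theta$ with $f-f^*\le\varepsilon$ using*

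$$\tilde O\big(M+\sqrt{Mp}\big)\ \text{uploads and iterations},\qquad\tilde O\big(Mp+p^2\big)\ \text{uplink bits}.$$

*The hidden factors are polynomial in $\log(Mp/\varepsilon)$ and do not depend on the number of samples.*

A linear program over $\Theta$ with $N$ normalized constraints is covered by hinge penalties of weight $O(1/\varepsilon)$. This yields an $\varepsilon$-optimal, $\varepsilon$-feasible point, and the hidden factors then also involve $\log N$.

## 4 Lower bounds and conclusions

The next theorem allows arbitrary local computation, arbitrary message contents, and signaling by silence. The length of an upload includes its time stamp, which for LAC takes $O(\Lambda)$ bits.

**Theorem 3.** *Let $M,B\ge2$, let $k$ exceed an absolute constant, and put $L:=\log(MkB)$. There is a family of logistic regression problems with $\|x_i\|\le1$, on a known convex set $\Theta$ inside a ball of radius $R$, with*

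$$p=O(Mk^3L),\qquad R^2=O(Mk^3L^2),\qquad1/\varepsilon=\mathrm{poly}(M,k,B),$$

*for which the following holds. Every protocol that uses uploads of at most $B$ bits, and finds an $\varepsilon$-minimizer with probability $3/4$, makes $\Omega(Mk)$ uploads in expectation on some instance.*

For polynomial $B$, this gives $\tilde\Omega((MR)^{2/3})$ uploads when $p\ge R^2$ and $R^2/M$ exceeds a polylogarithm. Theorem 1 is therefore optimal in that range, up to logarithms.

After rescaling, Theorem 3 also gives $\tilde\Omega(M^{2/3}p^{1/3})$ under Assumption 3. Moreover, $M/2$ uploads are needed even when $p=1$ (Appendix F).

Long messages thus reduce the number of uploads per worker to $\tilde O(1+\sqrt{p/M})$ for every convex loss on linear predictions. Three limitations remain:

- The bounds in terms of $p$ differ by a factor $(p/M)^{1/6}$.
- Theorem 2 uses the structure (1), and we have not proved it for general convex $f_m$.
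- The results concern communication only. The server is assumed to compute moments of log-concave densities exactly.

---

## Supplementary materials

### A Proof of Lemma 1

Write $H:=\nabla^2f_m(w)$ and $S:=S_m$. We first record three consequences of Assumption 1, valid for any point $a$ and any $\|v\|\le1$.

By Taylor's formula,

$$\langle\nabla f_m(a)-\nabla f_m(w)-H(a-w),v\rangle=\int_0^1(1-t)\,\nabla^3f_m(w+t(a-w))[a-w,a-w,v]\,dt.$$

Bounding the integrand by Assumption 1 gives

$$\|\nabla f_m(a)-\nabla f_m(w)-H(a-w)\|\le D_m(a,w).\tag{7}$$

The curvature along $v$ grows by at most a factor $e^t$ over a step $tv$. Hence $D_m(w+v,w)\le(e-2)v^\top Hv\le\frac34v^\top Hv$. Also,

$$\langle\nabla f_m(a)-\nabla f_m(w),v\rangle=D_m(w+v,w)+D_m(w,a)-D_m(w+v,a).$$

Together with (7), these yield

$$\langle H(a-w),v\rangle\le D_m(a,w)+D_m(w,a)+\tfrac34v^\top Hv.\tag{8}$$

For $a=(u+w)/2$, convexity of $D_m(\cdot,w)$ gives $D_m(a,w)+D_m(w,a)\le D_m(u,w)$. Applying (8) to $\pm v$, we obtain

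$$|\langle H(u-w),v\rangle|\le2D_m(u,w)+\tfrac32v^\top Hv.\tag{9}$$

Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalues above $T_k$, and put $v':=\Pi v_m$. Optimality of $v_m$ gives $H_m(d-v_m)=\mu v_m$, where $\mu\ge0$, and $\mu=0$ unless $\|v_m\|=1$. Since $\|H_m-\Pi H\|\le\tau$ and $\|d\|\le2\rho$,

$$\Pi Hd=Hv'+\mu v_m+O(\tau\rho),\qquad\langle Hd,v'\rangle=v'^\top Hv'+\mu+O(\tau\rho).$$

Now (8) with $a=y$ implies $\frac14v'^\top Hv'+\mu\le S+O(\tau\rho)$. Up to additive $O(\tau\rho)$, we therefore have

$$\mu\le S,\qquad v'^\top Hv'\le4S,\qquad\langle Hd,v'\rangle\le4S.$$

Applying (8) to unit vectors in $\ker\Pi$ gives $\|(I-\Pi)Hd\|\le S+T_k$.

Put $\Delta:=\nabla f_m(y)-\nabla f_m(w)$, so that $e_m=2(\Delta-Hv')+O(\tau)$. By (7),

$$\|\Delta-Hv'\|\le\|\Delta-Hd\|+\|(I-\Pi)Hd\|+\|\Pi Hd-Hv'\|\le3S+T_k+O(\tau\rho).$$

This proves the first claim, because $\tau\rho$ is at most a small constant times $T_k$.

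For the second claim, use

$$z-u=(y-u)+(\sigma-1)d=(w-u)+\sigma d.\tag{10}$$

The first form gives

$$\langle\Delta,z-u\rangle=D_m(y,w)+D_m(u,y)-D_m(u,w)+(\sigma-1)S\ge-D_m(u,w).$$

The second form, (9) and $\sigma\ge2$ give

$$\langle Hv',z-u\rangle\le7\sigma S+2D_m(u,w)+O(\sigma\tau\rho).$$

Subtracting and doubling completes the proof. ∎

### B Proof of Lemma 2

**Uploads.** The timers are independent exponentials with total rate $r:=\sum_mr_m$. So worker $m$ wins with probability $\int_0^hr_me^{-rt}dt=r_m\mathbb E\eta$.

Along a unit direction, curvature decays no faster than $e^{-|t|}$, while the slope of $f_m$ changes by at most $2$ in total. Thus $\|\nabla^2f_m\|\le1$ and $\|e_m\|=O(1)$. Also $\|C\|\le\rho^2$ and $h\le A_K$. With $O(\Lambda)$ deadlines, the first can therefore be taken below $1/r$.

Let $a_0,2a_0,\dots$ be the deadlines multiplied by $r$. By memorylessness, the expected number of replies is at most

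$$a_0+\sum_{j\ge0}2^ja_0e^{-2^ja_0}\le1+2\int_0^\infty e^{-t}dt=3.$$

**Mass.** A linear functional of a log-concave vector is log-concave. A log-concave variable $U$ with mean $0$ and variance $1$ satisfies $\mathbb E|U|\ge c_1$ and $\mathbb Ee^{c_1|U|}\le2$, for an absolute $c_1>0$ [20].

For $\theta\sim\pi$, let $Y:=h\langle q,z_0-\theta\rangle$. It is centered with standard deviation $s\le c_0$, and $h\langle q,z-\theta\rangle=Y-s^2$.

If nobody wins, the mass is multiplied by

$$\mathbb Ee^{Y-s^2}=e^{-s^2/2+O(s^3)}\le e^{-s^2/4}.$$

Here $s=c_0$ unless the epoch ends.

If $m$ wins, let $U:=\langle e_m,z_0-\theta\rangle/r_m$, which is centered with standard deviation $c_0$. The exponent in (5) is

$$\Xi=(\eta/h)(Y-s^2)+\psi(U+a),\qquad|a|=|\langle e_m,z-z_0\rangle|/r_m\le c_0^2.$$

Since $\mathbb EU_-=\frac12\mathbb E|U|\ge c_1c_0/2$,

$$\mathbb Ee^\Xi\le1+\mathbb E\Xi+\mathbb E\big[\Xi^2e^{|\Xi|}\big]\le1-c_1c_0/40+O(c_0^2).$$

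For small $c_0$, the lemma follows with $c=c_0^2/4$. ∎

### C Proof of Lemma 3

**Initial value.** Vitale's inequality [15], applied to $\Omega/\sigma$, states that

$$(2\pi\sigma^2)^{-p/2}\int e^{-\mathrm{dist}(\theta,\Omega)^2/2\sigma^2}d\theta\le e^{W/\sigma}.$$

Since $0\in\Omega$, every point of $\Omega$ has norm at most $3W$. So $\nu$ is supported in the ball of radius $\rho$.

Write $u=u_0+a$ with $u_0\in\Omega$ and $\|a\|\le R$. The conditioning event in $\nu$ has probability at least $1/2$. At $\theta=u+\sigma\xi$, it follows that

$$\log\frac{d\nu}{d\pi}\le\log2+\frac W\sigma-\frac{\|\xi\|^2}2+\frac{\|a/\sigma+\xi\|^2}2.$$

The conditioned $\xi$ is centered, which gives the first claim.

**One iteration.** Up to a constant, $\mathbb V=\log\int\omega-\mathbb E_\nu\log\omega$. Lemma 2 handles the first term. By Lemma 2 and positive homogeneity of $\psi$, the expected increase of $\mathbb E_\nu\log\omega$ is $\mathbb E\eta$ times

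$$\Big\langle q+\sum_me_m,\,z-u\Big\rangle-\frac1{20}\sum_m\mathbb E_\nu\langle e_m,z-\theta\rangle_-.\tag{11}$$

The covariance of $\nu$ is at most $\sigma^2I$. By Lemma 1,

$$\mathbb E_\nu\langle e_m,z-\theta\rangle_-\le\langle e_m,z-u\rangle_-+\sigma\|e_m\|\le20\sigma S_m+6D_m(u,w)+4\sigma T_k.$$

By (3), $q+\sum_me_m$ is within $M\tau$ of $2\nabla f(y)-\nabla f(w)+P'$ for some $P'\in\partial P(z)$. This rounding error changes (11) by at most $MT_k$.

Use the first form of (10) with $\nabla f(y)$ and the second with $\nabla f(w)$. This gives the identity

$$\begin{aligned}\langle2\nabla f(y)-\nabla f(w),z-u\rangle={}&\sigma\big(f(y)-f(w)\big)+f(w)-f(u)+2D(u,y)-D(u,w)\\&+2(\sigma-1)D(w,y)+\sigma D(y,w).\end{aligned}$$

The last line is at least $\sigma\sum_mS_m$. By convexity and $P(u)=0$,

$$\langle P',z-u\rangle\ge P(z)\ge P(w)+\sigma\big(P(y)-P(w)\big).$$

On substituting into (11), the terms $S_m$ cancel, and what remains is at least $\mathcal G$. ∎

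### D Proof of Theorem 1

Let $N$ count the iterations that do not end an epoch. Sum Lemma 3 over the first $t$ iterations, and let $t\to\infty$. Since $\mathbb V\ge0$, $\mathcal G$ is bounded, and the total time is at most $A_K$, we get $\mathbb EN<\infty$. So the algorithm terminates almost surely, and dominated convergence applies.

Put $\delta_k:=\mathbb E[F(w_k)-f^*]$ and $d_k:=\mathbb ED(u,w_k)$. By the choice of $w_{k+1}$,

$$\begin{aligned}c\,\mathbb EN+\sum_{k<K}\alpha_k\big[\sigma(\delta_{k+1}-\delta_k)+\delta_k+2d_{k+1}-1.3d_k\big]\qquad\\ \le\frac W\sigma+\frac{R^2}{2\sigma^2}+\log2+MK+A_K\big(f(u)-f^*\big).\end{aligned}$$

For $k\ge1$, the coefficient of $\delta_k$ is at least $\alpha_{k-1}/2$. That of $d_k$ is at least $(2-1.3\cdot1.25)\alpha_{k-1}\ge\alpha_{k-1}/3$. Since $\delta_0\le2\rho$ and $d_0\le4\rho$, the terms in $\delta_0$ and $d_0$ total at least $-5$. Therefore

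$$c\,\mathbb EN+\frac13\sum_{k=1}^K\alpha_{k-1}(\delta_k+d_k)\le B_K+A_K\big(f(u)-f^*\big).\tag{12}$$

Dividing by $A_K/3$ and using (2) proves (6).

Taking $u$ optimal gives $\mathbb EN=O(B_K)$. The expected number of uploads is then at most $MK+3(\mathbb EN+K)=O(M\sigma\Lambda)$. ∎

### E Proof of Theorem 2

First round every feature toward zero, to $O(\log(p/\varepsilon))$ bits per coordinate, so that features can be uploaded exactly. This changes $f$ on $\Theta$ by at most $\varepsilon/4$, which is absorbed by running the algorithm with $\varepsilon/2$.

**1) Smoothing.** We need four facts about a single sample. Drop the index $i$, and let $D_\phi$ be the Bregman divergence of $\phi$.

- **(a)** $|\phi'''|\le\phi''/s$, $\ s^2\phi''\le X\le4s^2\phi''$, and $X\le2Gs$.
- **(b)** Replacing $s$ by $s'\le s$ multiplies $X(t)$ by at most $s'/s$.
- **(c)** $X(t)\,|t'-t|/s\le4D_\phi(t',t)+X(t)$.
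- **(d)** $\phi\big((1-\beta)t+\beta t'\big)\le(1-\beta)\ell(t)+\beta\ell(t')+4X(t)+2Gse^{1-1/\beta}$.

Up to affine terms, $\ell$ is a mixture of shifted hinges with total mass at most $2G$. So it suffices to check (a), (b) and (d) for $\ell(t)=\max\{t,0\}$. For this hinge, with $a:=e^{-|t|/s}$,

$$\phi(t)=s\log(1+e^{t/s}),\qquad X=s\log(1+a),\qquad s^2\phi''=\frac{sa}{(1+a)^2}.$$

These formulas give (a) and (b). By (a), $D_\phi(t',t)\ge s^2\phi''(t)(r-1+e^{-r})$ with $r:=|t'-t|/s$, which gives (c).

For (d), scaling and symmetry let us take $s=1$ and $t\le0$. The left side is then at most $e^{(1-\beta)t}+\beta\ell(t')$. If $|t|\le1/\beta$, then $e^{(1-\beta)t}\le e^{1+t}\le4X(t)$. Otherwise $e^{(1-\beta)t}\le e^{1-1/\beta}$.

By (a) and $s_i\le1$, the workers' parts of $\Phi_A$ satisfy Assumption 1 in the norm $\|\cdot\|_A$.

**2) The invariant.** Fix a minimizer $\theta^*$ of $f$ on $\Theta$. We claim that at the start of stage $j$:

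- $\theta^*\in\Theta_j$;
- $\min_{\Theta_j}\Phi_A\le f^*+\Gamma_j$;
- $A^{1/2}\Theta_j$ has Gaussian width at most $\sqrt p+jb\sqrt{2\log(4Zn)}$.

This holds for $j=0$ by (a). Assume it holds at stage $j$, and condition on the past.

Write $\Gamma:=\Gamma_j>\varepsilon/4$ and $F:=\Phi_A+P$. Let $u$ minimize $\Phi_A$ on $\Theta_j$, and put $\bar X_i:=X_i(x_i^\top\bar\theta)$. The symbols $A'$, $s_i'$ and $X_i'$ refer to the updated metric. Since $f+P\ge f^*$ everywhere,

$$\sum_iX_i(x_i^\top\theta)\le F(\theta)-f^*\qquad\forall\theta.\tag{13}$$

Theorem 1 gives $\mathbb E[F(\bar\theta)-F(u)+D(u,\bar\theta)]\le\gamma$, where $D$ now refers to $\Phi_A$. In particular, $\mathbb E\sum_i\bar X_i\le2\Gamma$.

**3) The new constraint keeps $\theta^*$.** Let $\hat u:=(1-\beta)u+\beta\theta^*\in\Theta_j$. By (d), $\Phi_A(\hat u)\le f^*+5\Gamma$. Applying (6) to $\hat u$ gives $\mathbb ED(\hat u,\bar\theta)\le16\Gamma$.

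Now $\beta(\theta^*-\bar\theta)=(\hat u-\bar\theta)-(1-\beta)(u-\bar\theta)$. Using (c) for both differences,

$$\mathbb E\sum_iN_i\frac{|x_i^\top(\theta^*-\bar\theta)|}{s_i}\le\frac n\Gamma\cdot\frac{66\Gamma+6\Gamma}\beta=\frac bZ.$$

**4) The new metric reduces the smoothing error.** Let $a_i:=x_i/s_i$ and $\lambda_i:=n\bar X_i/\Gamma$. Then $(s_i'/s_i)^2=a_i^\top A'^{-1}a_i\le1$. By the Sherman–Morrison formula,

$$a_i^\top(A'+a_ia_i^\top)^{-1}a_i\ge\tfrac12(s_i'/s_i)^2.$$

Condition on $\bar\theta$, and use the Poisson identity $\lambda_i\mathbb E\,g(N_i+1)=\mathbb E[N_ig(N_i)]$. This gives

$$\mathbb E\sum_i\lambda_i(s_i'/s_i)^2\le2\,\mathbb E\sum_iN_ia_i^\top A'^{-1}a_i\le2p.$$

By (b) and Cauchy–Schwarz, $\mathbb E\sum_iX_i'(x_i^\top\bar\theta)\le2\Gamma\sqrt{p/n}=\beta\Gamma/(16Z)$.

**5) The induction step.** By Markov's inequality, with probability at least $1-4/Z$ all of the following hold:

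$$F(\bar\theta)-F(u)\le\frac{\beta\Gamma}{16},\qquad\theta^*\in\Theta_{j+1},\qquad\sum_iX_i'(x_i^\top\bar\theta)\le\frac{\beta\Gamma}{16},\qquad\sum_iN_i\le2Zn.$$

On this event, $\|\tilde\theta-\bar\theta\|_A\le\beta\Gamma/16\le1$. As $2Zn\le b$, it follows that $\tilde\theta\in\Theta_{j+1}$. Hence $(1-\beta)\tilde\theta+\beta\theta^*\in\Theta_{j+1}$.

Since $\Phi_{A'}$ is $1$-Lipschitz, (d) shows that its value at this point is at most

$$(1-\beta)f(\bar\theta)+\beta f^*+\frac{\beta\Gamma}4+\frac{\beta\Gamma}8+\frac{\beta\Gamma}{16}\le f^*+(1-\beta/2)\Gamma.$$

Here we used $f(\bar\theta)\le F(\bar\theta)\le f^*+\Gamma+\beta\Gamma/16$.

For the width, $A'^{1/2}\xi$ has the same law as $A^{1/2}\xi+\sum_i\sum_{l\le N_i}\xi_{il}a_i$, with independent standard Gaussians $\xi_{il}$. On $\Theta_{j+1}-\bar\theta$, the second term contributes at most $b\max_{i,l}|\xi_{il}|$. Its mean is at most $b\sqrt{2\log(4Zn)}$. This restores the invariant.

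All stages succeed with probability at least $0.96$. The last one then gives $f(\tilde\theta)\le F(\bar\theta)\le f^*+\varepsilon$.

**6) Communication.** Consider a stage that starts with the invariant. Since $W=\tilde O(p)$, Theorem 1 bounds its expected uploads and iterations by $\tilde O(M+\sqrt{Mp})$.

It remains to count the uploaded eigenvectors. By (a) and (13), the Hessian of $\Phi_A$ at $w_k$, in the metric $A$, has trace at most $F(w_k)-F(u)+\Gamma$. The number of local eigenvalues above $T_k$, over all workers, is at most $\sigma\alpha_k$ times this trace. By (12), the expected total is at most

$$\sigma\sum_{k<K}\alpha_k(\delta_k+\Gamma)=O(\sigma B_K\Gamma/\gamma)=\tilde O(M\sigma^2)=\tilde O(M+p).$$

Gradients, innovations and sampled features add another $\tilde O(M+p)$ vectors. Each vector takes $\tilde O(p)$ bits. Summing over the $J=O(\log^2(1/\varepsilon))$ stages and applying Markov's inequality completes the proof. ∎

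### F Proof of Theorem 3

In pointer chasing, Alice and Bob hold maps $g_A,g_B:[n]\to[n]$. Let $b_0=1$ and $b_l=g_l(b_{l-1})$, where $g_l=g_A$ for odd $l$ and $g_l=g_B$ for even $l$. They must find $b_k$.

Nisan and Wigderson [21] show that a public-coin protocol with fewer than $k$ messages and error at most $1/3$ needs $\Omega(n/k^2-k\log n)$ bits. Take $n$ to be a large constant times $k^4B$. By the minimax principle, there is an input distribution on which every protocol with fewer than $k$ messages of $O(B)$ bits errs with probability above $1/3$.

**Encoding.** Put $\delta:=1/(30k)$. Random sign vectors provide unit vectors $v_1,\dots,v_n$ in dimension $O(k^2\log n)$ with $|\langle v_a,v_{a'}\rangle|\le\delta$ for $a\ne a'$. Let $N:=\lfloor M/2\rfloor kn$ and $H:=2\delta^{-1}\log(4N)$.

Split the workers into $\lfloor M/2\rfloor$ pairs. Each pair holds a pointer-chasing instance and has its own blocks of variables $\theta_0,\dots,\theta_k$. The set $\Theta$ imposes $\theta_0=Hv_1$ and $\|\theta_l\|\le H$.

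For every level $l\ge1$ and every $a\in[n]$, the owner of $g_l$ holds the loss $N^{-1}\log(1+e^{t/2})$, where

$$t=\langle v_a,\theta_{l-1}\rangle-\langle v_{g_l(a)},\theta_l\rangle-3\delta H.$$

The offset is supplied by one extra coordinate that $\Theta$ fixes at $3\delta H$. All features have norm at most one, and $p$ and $R$ are as stated.

At $\theta_l=Hv_{b_l}$, every $t$ is at most $-\delta H$. So $f^*\le1/(4N)=:\varepsilon$. At any $\varepsilon$-minimizer, every term then has $\log(1+e^{t/2})\le1/2$, which forces $t<0$.

Chaining these inequalities along $b_0,\dots,b_k$ gives $\langle v_{b_k},\theta_k\rangle\ge0.9H$. No other $v_a$ can satisfy this, since $\|v_a+v_{b_k}\|<1.8$. An $\varepsilon$-minimizer therefore reveals the answer of every pair.

**Simulation.** Draw the pairs' inputs independently from the hard distribution. Suppose the expected number of uploads is at most a small constant times $Mk$. Then some pair makes more than $\lfloor k/2\rfloor-2$ uploads with probability at most $1/12$.

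Alice and Bob play this pair, and draw all other inputs from public randomness. Each can simulate the server and all workers outside the pair.

In one cycle, each announces the time and content of their next upload, assuming that the partner stays silent, or announces that there is none. The earlier announcement is what actually happens, and both happen in case of a tie. Both players advance the simulation to that time and repeat.

They stop after at most $\lfloor k/2\rfloor-1$ cycles. This uses fewer than $k$ messages of $O(B)$ bits, and errs with probability at most $1/4+1/12=1/3$. This is a contradiction. ∎

**The term $M$.** Let $\Theta=[-1,1]$ and $\varepsilon=1/(64M^2)$. Take $f_m(\theta)=(\theta-a_m)^2/(4M)$ on $\Theta$, with independent uniform $a_m\in\Theta$.

Fix the seed and all inputs other than $a_m$. The run in which worker $m$ stays silent has a single output. That output is $\varepsilon$-optimal for at most a quarter of the values of $a_m$. To succeed with probability $3/4$, every worker must therefore upload with probability at least $1/2$.

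## References

[1] J. Sun, T. Chen, G. B. Giannakis, Z. Yang. Communication-efficient distributed learning via lazily aggregated quantized gradients. NeurIPS, 2019.

[2] T. Chen, G. B. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. NeurIPS, 2018.

[3] P. Richtárik et al. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. ICML, 2022.

[4] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.

[6] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

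[7] Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS, 2014.

[8] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

[9] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[11] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.

[12] F. Bach. Self-concordant analysis for logistic regression. Electronic Journal of Statistics, 2010.

[13] T. M. Cover. Universal portfolios. Mathematical Finance, 1991.

[14] W. Chen, S. Horváth, P. Richtárik. Optimal client sampling for federated learning. TMLR, 2022.

[15] R. A. Vitale. The Wills functional and Gaussian processes. Annals of Probability, 1996.

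[16] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.

[17] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[18] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[19] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.

[20] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[21] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.
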